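# The 2/π Bound for Threshold Functions with Small Influences

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Let $x=(x_1,\dots,x_n)$ be uniformly distributed on $\{-1,1\}^n$, and for a real vector $u$ put $X_u=\sum u_ix_i$. A function $\phi(x)$ with values $\pm1$ is a threshold function if

$$\phi(x)=\operatorname{Sgn}(w_0+X_w). \tag{1}$$

Here $\operatorname{Sgn}0=0$, so the affine form may not vanish at any vertex. The Rademacher coefficients, or Chow parameters, of $\phi$ are $\hat\phi_0=E\phi$ and $\hat\phi_i=E[\phi x_i]$. For a threshold function and $i\ge1$, the number $|\hat\phi_i|$ is the *influence* of $x_i$, the probability that reversing $x_i$ reverses $\phi$. We write

$$W(\phi)=\sum_{i=0}^n\hat\phi_i^2,\qquad Q(\phi)=\sum_{i=0}^n\hat\phi_i^4 .$$

The synthesis procedure of Wong and Eisenberg [1] uses $\phi$ only through its projection on the Rademacher functions, and $W(\phi)$ is the squared norm of that projection. How much of a threshold function must the projection retain? For $w_0=0$ and a unit vector $w$, inequality (32) of [1] reads

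$$W(\phi)\ge (E|X_w|)^2. \tag{2}$$

With Szarek's constant in the Khintchine inequality [2], this gives the bound $W(\phi)\ge\frac12$ of Gotsman and Linial [3]. For majorities of many variables, $W$ tends to $2/\pi$. It is conjectured that every threshold function satisfies

$$W(\phi)\ge 2/\pi. \tag{3}$$

This is implicit in a conjecture of Benjamini, Kalai and Schramm [4] on noise stability, and it is stated by O'Donnell [5, Chapter 5].

De, Diakonikolas and Servedio [6] showed that $\frac12$ can be replaced by a larger absolute constant, and Fang and Wang [7] have improved the bound further. When the weights are all small, the central limit theorem gives (3) up to an error term; see [5, 8], and Yu [9] for a sharper Gaussian approximation. No sharpening of that approximation can remove the error term, because the right side of (2) can be less than $2/\pi$ with arbitrarily small weights.

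Our main result, Theorem 1, proves (3) for every threshold function whose influences are at most an absolute constant. For these functions, which include the conjectured extremal sequence, $W-2/\pi$ is at least a constant multiple of $Q$, and this order is best possible. We do not prove (3) when some variable has large influence. For all threshold functions, Theorem 2 gives $W\ge 9/16$; we know of no earlier bound as large. Theorem 3 derives from Theorem 1 the lower bound $\frac2\pi\arcsin\rho$ for noise stability, again for small influences, and for $\rho$ bounded away from 1.

The proof turns on the degenerate cases of [1], in which a hyperplane separates the two classes only weakly. We show that $E|X_w|$ can fall below its Gaussian value only if $w$ is close to such a hyperplane with integer coefficients and many vertices on it. A threshold function must split these vertices by a second linear form. This contributes to $W$ a term that (2) misses, and the term more than covers the loss.

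## RADEMACHER SUMS

Throughout, $c=\sqrt{2/\pi}$, the letter $C$ denotes absolute constants, and $|u|$ is the Euclidean norm. Put

$$K(u)=E|X_u|,\qquad \psi_u(t)=E\cos tX_u=\prod_i\cos u_it .$$

For a unit vector $u$, let $\epsilon(u)=(\sum u_i^4)^{1/2}$, so that $|u_i|\le\epsilon(u)^{1/2}$. The formula $|s|=\frac2\pi\int_0^\infty(1-\cos st)\,t^{-2}dt$ gives

$$K(u)-c=\frac2\pi\int_0^\infty\frac{e^{-t^2/2}-\psi_u(t)}{t^2}\,dt,\qquad |u|=1. \tag{4}$$

Our lower bounds on $W$ come from the Schwarz inequality,

$$W(\phi)^{1/2}\ge E[\phi X_z]/|z|, \tag{5}$$

in which $z$ need not be a weight vector for $\phi$.

We use Szarek's inequality $K(u)\ge|u|/\sqrt2$ [2]. We also use Erdős's theorem [10] that $X_u$ takes no value with probability above $m^{-1/2}$ if $u$ has $m$ nonzero entries. Finally, $EX_u^4\le3|u|^4$, and $\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$.

The first two lemmas allow us to enlarge the part of a weight vector that breaks ties.

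**LEMMA 1.** *Let $\phi=\operatorname{Sgn}X_{k+dv}$ with $d>0$. Let $|g|\le1$, and let $g=\operatorname{Sgn}X_k$ wherever $X_k\ne0$. Then*

$$E[\phi X_{k+sv}]\ge K(k)+sE[gX_v],\qquad s\ge d .$$

**PROOF.** The difference of the two sides is $E[(\phi-g)X_{k+sv}]$. It is affine in $s$, nonpositive at $s=0$, and nonnegative at $s=d$. ∎

**LEMMA 2.** *Suppose $X_y$ is integer valued and $y$ has $m\ge2$ nonzero entries. Let $|v|=1$ and $r>0$. Suppose $|g|\le1$, and*

$$g=\operatorname{Sgn}X_v\ \text{ where }X_y=0,\qquad g=\operatorname{Sgn}X_y\ \text{ where }r|X_v|<|X_y| .$$

*Then $E[gX_{y+rv}]\ge K(y+rv)-Cr^4m^{-1/2}$.*

**PROOF.** Divide the coordinates into two groups, each containing at least $m/3$ nonzero entries of $y$, and split $X_v=V_1+V_2$ accordingly. Conditioning on the group of $V_l$ and applying Erdős's theorem to the other gives $E[V_l^4;X_y=j]\le Cm^{-1/2}$ for every $j$. A bound of the same form therefore holds for $X_v^4$.

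The quantity $|X_{y+rv}|-gX_{y+rv}$ vanishes unless $0<|X_y|\le r|X_v|$. On that event it is at most $4r|X_v|\le4r^4X_v^4/|X_y|^3$. Now sum over the nonzero values of $X_y$. ∎

The next lemma contains a stability estimate for Szarek's inequality, of the kind first proved in [6]. The use of powers of cosines in its proof follows Haagerup [11].

**LEMMA 3.** *Let $|u|=1$ and $u_1\ge u_2\ge\dots\ge0$.*

*(a) If $u_1+u_2\le1$, then $K(u)\ge\frac34$.*

*(b) If $u_1+u_2\ge1$, put $k=(1,1,0,\dots,0)$ and write $u=\frac12(u_1+u_2)k+dv$, where $v\perp k$, $|v|=1$ and $0\le d\le1/\sqrt2$. Let $g=x_1$ if $x_1=x_2$, and $g=\operatorname{Sgn}X_v$ otherwise. Then*

$$E[gX_v]\ge\frac1{2\sqrt2},\qquad K(u)\ge\frac1{\sqrt2}+\frac d{20}.$$

**PROOF.** We first show that

$$\epsilon(u)^2\le\tfrac14\quad\text{implies}\quad K(u)\ge\tfrac34. \tag{6}$$

Suppose for the moment that $X_u$ never vanishes. Let $M(t)=\prod\cosh u_it$ and $Y_i=X_u-u_ix_i$, and let $A_i$ be the event $|Y_i|<u_i$. Then $K(u)=\sum u_i\Pr(A_i)$. Let $F(t)$ be the mean of $\operatorname{Sgn}X_u$ when the $x_i$ are independent with means $\tanh u_it$. The chain rule and the symmetry of $Y_i$ give

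$$F'(t)=\sum_i\frac{u_i\,E[\cosh tY_i;A_i]}{M(t)\cosh u_it}\le\frac{K(u)}{M(t)} .$$

Since $F(\pm\infty)=\pm1$, we get $K(u)\int_{-\infty}^\infty M^{-1}dt\ge2$. By continuity this holds for every unit vector.

The product formula for $\cosh$ shows that $y\mapsto y^{-1}\log\cosh(t\sqrt y)$ is convex and decreasing, since each function $y^{-1}\log(1+ay)$ with $a\ge0$ has these properties. If $\epsilon(u)^2\le\frac14$, Jensen's inequality with weights $u_i^2$ gives $M(t)\ge\cosh^4(t/2)$. Hence $\int M^{-1}\le\frac83$, which proves (6).

Now let $u_1+u_2\le1$. If $u_1\le\frac12$, then (6) applies. It also applies if $\frac12\le u_1\le0.65$, because then

$$\epsilon(u)^2\le u_1^4+(1-u_1)^2(1-u_1^2)=1-2u_1+2u_1^3\le\tfrac14 .$$

If $u_1\ge\frac34$, use $K(u)\ge u_1$.

There remains $0.65<u_1<0.75$. Put $q=1-u_1^2>0.43$. For the nonzero entries with $i\ge2$ we have $u_i<0.35$ and $q/u_i^2>4$. On $[0,4.4]$ we have $\psi_u(t)\le e^{-t^2/2}$, since $\psi_u\le0$ there once $u_1t\ge\pi/2$. For larger $t$, the arithmetic-geometric mean inequality gives

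$$|\psi_u(t)|\le\sum_{i\ge2}\frac{u_i^2}q|\cos u_it|^{q/u_i^2}.$$

Splitting each integral at $u_it=\pi/2$, we obtain from (4)

$$c-K(u)\le\frac2\pi\left[\int_{4.4}^\infty\frac{e^{-qt^2/2}}{t^2}\,dt+0.35\int_{\pi/2}^\infty\frac{\cos^4y}{y^2}\,dy\right].$$

The first integral is below $0.001$. The second equals $\operatorname{Si}(\pi)+\frac12\operatorname{Si}(2\pi)-\frac{3\pi}4<0.205$, where $\operatorname{Si}$ is the sine integral. Thus $K(u)>0.797-0.047=\frac34$, and (a) is proved.

In (b), the event $x_1=x_2$ contributes nothing to $E[gX_v]$, because $v_2=-v_1$. Given $x_1=-x_2$, the variable $X_v$ is a Rademacher sum of variance $1+2v_1^2$. Szarek's inequality gives the first claim. Consequently

$$K(u)\ge E[gX_u]\ge\frac1{\sqrt2}\Big(\sqrt{1-d^2}+\frac d2\Big).$$

The right side is concave in $d$, and equals $1/\sqrt2$ at $d=0$ and $\frac34$ at $d=1/\sqrt2$. The second claim follows. ∎

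## SUMS WITH SMALL COEFFICIENTS

We shall argue by contradiction from sequences of vectors, whose dimensions may vary. The index of the sequence is suppressed. All limits, and the symbols $o$ and $O$, refer to a fixed nonprincipal ultrafilter on the indices. Thus every bounded sequence has a limit, and inequalities need hold only on a set of indices in the ultrafilter. Constants implied by $O$ may depend on the sequences.

Let $\Lambda$ be the lattice of integer vectors with even coordinate sum. For $k\in\Lambda$, the variable $X_k$ takes only even values. Let $\beta$ be the function of period 2 that equals $|s|-s^2/2$ on $[-2,2]$. Then

$$\beta(s)=\frac13-\frac2{\pi^2}\sum_{m=1}^\infty\frac{\cos\pi ms}{m^2}, \tag{7}$$

and for all real $s$,

$$\beta(s)\ge|s|-\tfrac12s^2,\qquad\beta(1+s)\ge\tfrac12-\tfrac12s^2. \tag{8}$$

The following expansion has a lattice term of the type found by Esseen [12]. Our treatment of the peaks of $\psi$ is modeled on that of Rudelson and Vershynin [13].

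**LEMMA 4.** *Let $w$ be a sequence of unit vectors with $\epsilon=\epsilon(w)\to0$. Then $K(w)=c+O(\epsilon^2)$, and one of the following holds.*

*(a) $K(w)=c+c\epsilon^2/12+o(\epsilon^2)$.*

*(b) There are numbers $\sigma$ with $1\le\lim\sigma\epsilon<\infty$ and $\operatorname{dist}(\sigma w,\Lambda)=O(1)$. Every $k\in\Lambda$ with $|k-\sigma w|=O(1)$ has at least $(1-o(1))\epsilon^{-2}$ nonzero entries. For such $k$, if $|\delta|=O(1)$ and $\delta\cdot k=o(\sigma)$, then*

$$K(k+\delta)\ge c|k+\delta|+\frac c\sigma\Big[E\beta(X_\delta)-\frac14+o(1)\Big]. \tag{9}$$

**PROOF.** For a unit vector $u$, let $N_u(t)=\operatorname{dist}(tu,\pi\mathbb Z^n)$. This function is even and subadditive, and $|\psi_u|\le e^{-N_u^2/2}$. Since $N_u(t)^2\ge\sum\sin^2u_it\ge t^2-\epsilon(u)^2t^4/3$, we have

$$N_u(t)\ge|t|/2,\qquad|t|\le1/\epsilon(u). \tag{10}$$

Let $I$ be an interval of length $1/\epsilon(u)$. By (10) and subadditivity, the set $\{t\in I:N_u(t)\le A\}$ has diameter at most $4A$. Therefore $\int_Ie^{-N_u^2/4}dt\le C$, and

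$$\int_{I\cap\{N_u\ge A\}}|\psi_u(t)|\,dt\le Ce^{-A^2/4},\qquad A\ge0. \tag{11}$$

If $\epsilon(u)\to0$, expansion of $\log\cos$ gives, uniformly for $0\le t\le\epsilon(u)^{-1/4}$,

$$e^{-t^2/2}-\psi_u(t)=\tfrac1{12}\epsilon(u)^2t^4e^{-t^2/2}(1+o(1)). \tag{12}$$

By (10), the range from $\epsilon(u)^{-1/4}$ to $1/\epsilon(u)$ is negligible in (4). Hence

$$K(u)=c+\frac c{12}\epsilon(u)^2-R(u)+o(\epsilon(u)^2),\qquad R(u)=\frac2\pi\int_{1/\epsilon(u)}^\infty\frac{\psi_u(t)}{t^2}\,dt. \tag{13}$$

By (11), $R(u)=O(\epsilon(u)^2)$, which proves the first assertion.

Let $\Gamma$ be the set of finite limits $\lim\epsilon t$, over sequences $t$ with $N_w(t)=O(1)$. It is an additive group, and by (10) it meets $(-1,1)$ only at 0. So $\Gamma=\{0\}$, or $\Gamma=\gamma\mathbb Z$ with $\gamma>0$.

If $\Gamma=\{0\}$, the minimum of $N_w$ on $[1/\epsilon,B/\epsilon]$ tends to infinity for every fixed $B>1$. Then (11) gives $\lim|R(w)|/\epsilon^2\le C/B$, and (a) follows.

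Otherwise choose $\sigma$ with $\pi\sigma\epsilon\to\gamma$ and $N_w(\pi\sigma)=O(1)$. Then $\sigma w$ is within bounded distance of $\mathbb Z^n$, and so of $\Lambda$. Let $k,\delta$ be as in (b), and put $z=k+\delta$ and $u=z/|z|$. Then $|z|=\sigma+O(1)$ and $|u-w|=O(\epsilon)$. The $\ell^4$ norm of $w$ is $\epsilon^{1/2}$, so $\epsilon(u)/\epsilon\to1$.

In particular, take $\delta=0$. The inequality $\sum k_i^4\ge\sum k_i^2$ gives $\lim\sigma\epsilon\ge1$. The Schwarz inequality shows that $k$ has at least $\epsilon(u)^{-2}$ nonzero entries.

For general $\delta$ we evaluate $R(u)$. Put $t_m=\pi m|z|$, so that $N_u(t_m)\le\pi m|\delta|$. Fix $A>0$ and a positive integer $B$. Suppose that $1/\epsilon(u)\le t\le(B+\frac12)t_1$ and $N_u(t)\le A$. Then $N_w(t)\le A+t|u-w|=O(1)$, so $\epsilon t\to m\gamma$ for some $1\le m\le B$. By (10),

$$|t-t_m|\le2N_u(t-t_m)\le2A+2\pi B|\delta|\le A'$$

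for a fixed $A'\ge A$. By (11), the part of $R(u)$ outside the $B$ intervals $|t-t_m|\le A'$ is therefore at most $C\epsilon^2(e^{-A^2/4}+1/B)$ in absolute value.

On these intervals, put $y=\pi m\delta$. We claim that, uniformly for $|s|\le A'$,

$$\psi_u(t_m+s)=\prod_i\cos(y_i+su_i)=e^{-s^2/2}\psi_\delta(\pi m)+o(1). \tag{14}$$

The first equality holds because $k\in\Lambda$. For the second, let $J=\{i:|y_i|>\epsilon^{1/8}\}$. Then $|J|=O(\epsilon^{-1/4})$ and $\sum_J|u_i|=o(1)$. So the product over $J$ changes by $o(1)$ when $s$ is replaced by 0. The logarithm of the product over the other indices exceeds its value at $s=0$ by $-s\,y\cdot u-s^2/2+o(1)$. Since $y\cdot u=o(1)$, (14) follows.

Integrate (14), then let $A\to\infty$ and $B\to\infty$, in that order. By (7),

$$\sigma^2R(u)=\frac{2c}{\pi^2}\sum_{m=1}^\infty\frac{\psi_\delta(\pi m)}{m^2}+o(1)=c\Big[\frac13-E\beta(X_\delta)\Big]+o(1).$$

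Substitute this in (13), multiply by $|z|$, and use $\lim\sigma\epsilon\ge1$. This gives (9). ∎

We next determine when the bracket in (9) can fail to have a positive limit.

**LEMMA 5.** *Let $|\delta|=O(1)$ and $\lim E\beta(X_\delta)\le\frac14$. Then one of the following holds.*

*(i) $\lim\operatorname{dist}(\delta,\Lambda)\le1/\sqrt2$.*

*(ii) $|\delta-h|\to0$, where $2h$ is an integer vector whose number of odd entries is even and at least 4.*

**PROOF.** We begin with the inequality

$$\beta(s)\ge\tfrac14(1-\cos\pi s)+\tfrac1{32}(1-\cos2\pi s). \tag{15}$$

With $q=\cos^2(\pi s/2)$, it is equivalent to $\frac8{\pi^2}\arcsin^2\sqrt q\le q+q^2$. The power series of $\arcsin^2\sqrt q$ has nonnegative coefficients, so this function is at most $q+(\pi^2/4-1)q^2$ on $[0,1]$. Since $q^2\le q$, (15) follows.

Put $p_m=\psi_\delta(\pi m)$. By (15) and the hypothesis,

$$\lim(1-p_2)\le8\lim p_1. \tag{16}$$

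Let $h$ be a point of $\frac12\mathbb Z^n$ nearest to $\delta$, and let $j$ be its number of nonintegral entries. Put $\eta=\delta-h$ and $\xi=2\pi^2|\eta|^2$. Then $0\le(-1)^jp_2\le e^{-\xi}$.

Suppose first that $\lim p_1\le0$. Then (16) forces $p_1\to0$ and $p_2\to1$. Hence $|\eta|\to0$ and $j$ is even. If $j=0$, then $|p_1|\to1$, which is impossible. If $j=2$, the two nonintegral entries of $h$ can be rounded to give a point of $\Lambda$ at distance $1/\sqrt2$, and (i) holds. If $j\ge4$, (ii) holds.

Suppose now that $\lim p_1>0$ and that (i) fails. Since $p_1>0$, the integer vector nearest to $\delta$ lies in $\Lambda$. Subtracting it, we may assume that $|\delta_i|\le\frac12$ for all $i$, and that $|\delta|^2>\frac12$. Then $p_1\le e^{-\pi^2/4}$, and (16) gives $\lim p_2>0.32$. Thus $j$ is even and $\xi<1.2$. In particular $|\eta|<|\delta|$, so $j\ne0$.

Each nonintegral entry of $h$ contributes to $p_1$ a factor at most $\pi|\eta_i|$. If $j\ge4$, four of these factors give

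$$p_1\le\pi^4|\eta|^4/16=\xi^2/64. \tag{17}$$

If $j=2$, let the two entries be the first two. Then $\frac12<|\delta|^2=\frac12-|\eta_1|-|\eta_2|+|\eta|^2$. So $p_1\le\pi^2|\eta_1\eta_2|\le\pi^2|\eta|^4/4$, and (17) holds again.

Since $1-e^{-\xi}\ge\xi/2$ for $\xi\le1.2$, we get $8p_1\le0.15\,\xi\le0.3(1-p_2)$. With (16), this contradicts $\lim p_1>0$. ∎

## LOWER BOUNDS FOR THRESHOLD FUNCTIONS

As in [1], a threshold function (1) may be replaced by the self-dual function $x_0\phi(x_0x)=\operatorname{Sgn}(w_0x_0+X_w)$. The new function has mean zero and coefficients $\hat\phi_0,\dots,\hat\phi_n$, so $W$ and $Q$ are unchanged.

We also need the known fact that small influences force small weights (compare [8]). A short proof is included.

**LEMMA 6.** *Consider a sequence of threshold functions (1) with $|w|=1$, whose largest influence $\tau$ tends to 0, and for which $\lim|E\phi|<1$. Then $w_0=O(1)$ and $\max_{i\ge1}|w_i|\to0$.*

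**PROOF.** The first claim follows from Chebyshev's inequality. For the second, assume $w_1\ge w_2\ge\dots\ge0$ and $w_1\to\eta>0$. Choose integers $l\to\infty$ with $l2^l\tau\to0$, appending zero weights if necessary, and put $Y=w_0+\sum_{i>l}w_ix_i$.

Fix the variables after the $l$th at random. Except with probability at most $l2^l\tau$, the resulting function of the first $l$ variables is constant, and then $|Y|\ge w_1$ and $\phi=\operatorname{Sgn}Y$. The coefficients of the variables in $Y$ are at most $l^{-1/2}$, so $Y$ has a normal limit law, possibly of zero variance. This law gives no mass to $(-\eta,\eta)$, and positive mass to each side of that interval. No normal law does so. ∎

**THEOREM 1.** *There are absolute constants $\tau>0$ and $a>0$ such that every threshold function with all influences at most $\tau$ satisfies*

$$W(\phi)\ge\frac2\pi+aQ(\phi). \tag{18}$$

**PROOF.** If the theorem is false, there is a sequence of threshold functions whose largest influence tends to 0 and for which

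$$\lim\,(W-c^2)/Q\le0. \tag{19}$$

Since $Q\le1$, we have $\lim W\le c^2$. So $\lim|E\phi|<1$, and we may normalize $|w|=1$ and apply Lemma 6. Let $w_0\to\theta$. The central limit theorem, applied to $E\phi$ and $E[\phi X_w]$, gives

$$\lim W\ge c^2\Big[\Big(\int_0^\theta e^{-s^2/2}ds\Big)^2+e^{-\theta^2}\Big].$$

The bracket equals 1 at $\theta=0$, and differentiation shows that it increases strictly with $|\theta|$. Hence $\theta=0$.

Passing to the self-dual form, we may assume that $\phi=\operatorname{Sgn}X_w$, with $|w|=1$ and $\epsilon=\epsilon(w)\to0$. After a perturbation too small to change $\phi$, we may also assume that $w$ lies in no proper rational subspace.

It is enough to prove that

$$\lim\,(W-c^2)/\epsilon^2>0. \tag{20}$$

Indeed, the vector of coefficients of $\phi$ is $K(w)w+y$, with $y\perp w$ and $|y|\le1$. By Lemma 4, $|y|^2=W-c^2+O(\epsilon^2)$. Then (20) gives $Q\le8(\epsilon^2+|y|^4)=O(W-c^2)$, contrary to (19).

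In case (a) of Lemma 4, (20) follows from (2). Assume case (b), and take $k\in\Lambda$ with $|k-\sigma w|=O(1)$. Rescaling $w$, we have

$$\phi=\operatorname{Sgn}X_{k+\delta},\qquad\delta\perp k,\qquad|\delta|=O(1). \tag{21}$$

By (5), it suffices to find a fixed $b>0$ and vectors $z$ with $|z-k|=O(1)$ such that

$$E[\phi X_z]\ge c|z|+\frac c\sigma(b+o(1)). \tag{22}$$

If $\lim E\beta(X_\delta)>\frac14$, then $z=k+\delta$ will do, by (9). Otherwise Lemma 5 applies.

Under alternative (i), add to $k$ a point of $\Lambda$ nearest to $\delta$, and rescale to restore (21). This orthogonally projects the remainder and multiplies it by $1+O(1/\sigma)$. So we may assume that $\delta=dv$, with $|v|=1$ and $\lim d\le1/\sqrt2$. Also $d>0$, since $w$ is not a multiple of $k$. Put $\mu=\lim K(v)$, so that $\mu\ge1/\sqrt2$. There are three cases.

*Case 1: (i) holds and $\mu>1/\sqrt2$.* Let $g=\operatorname{Sgn}X_k$ where $X_k\ne0$, and $g=\operatorname{Sgn}X_v$ elsewhere. For fixed $r>0$ we have $|k+rv|=|k|+(r^2+o(1))/(2\sigma)$. Lemma 2, (8) and (9) give

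$$K(k)+rE[gX_v]\ge c|k|+\frac c\sigma\Big[r\mu-\frac14-C_1r^4+o(1)\Big]. \tag{23}$$

Here $C_1$ depends only on $\lim\sigma\epsilon$. We compare this with the value at $r=0$. The last step in the proof of Lemma 4 shows that (9) is an equality when $\frac14$ is replaced by

$$\omega=\frac13-\frac1{12}\lim\sigma^2\epsilon^2\le\frac14 .$$

Thus (23) holds with $\omega$ in place of $\frac14$, and $K(k)=c|k|-\frac c\sigma(\omega+o(1))$. Subtract, divide by $r$, and let $r\to0$. We obtain

$$E[gX_v]\ge\frac c\sigma(\mu-o(1)).$$

Since $\mu>\lim d$, Lemma 1 applies to $z=k+\mu v$, and

$$E[\phi X_z]\ge c|k|+\frac c\sigma\Big[\mu^2-\frac14+o(1)\Big]=c|z|+\frac c\sigma\Big[\frac{\mu^2}2-\frac14+o(1)\Big].$$

This is (22), with $b=\mu^2/2-\frac14>0$.

In the other two cases, the gain comes from a second layer of ties. We show that in both of them

$$\phi=\operatorname{Sgn}(X_k+\lambda X_h+\zeta X_u),\qquad\lambda>0,\quad0<\zeta=o(\lambda),\quad|u|=1, \tag{24}$$

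where $2h$ is an integer vector, $|h|=O(1)$ and $u\cdot k=o(\sigma)$, and the following two properties hold.

(A) $Y=X_k+X_h$ is integer valued, $\operatorname{Sgn}(X_k+\lambda X_h)=\operatorname{Sgn}Y$, and $|X_k+\lambda X_h|\ge\lambda|Y|/4$.

(B) The event $H$ that $X_h$ is even has probability $\frac12$, and $E[X_u^2;H]\ge\frac12$.

Any such $h$ has boundedly many nonzero entries. Since $\max|k_i|=o(\sigma)$, it satisfies $h\cdot k=o(\sigma)$.

*Case 2: (i) holds and $\mu=1/\sqrt2$.* By Lemma 3, $|v-\sqrt2\,h|\to0$, where $h$ has two entries $\pm\frac12$, say the first two, and all other entries zero. Decompose $\delta=dv$ along $k$, $h$ and a unit vector $u$ orthogonal to both. The vectors $k/|k|$ and $\sqrt2\,h$ are asymptotically orthonormal. After rescaling, we therefore get (24) with $\lambda=\sqrt2\,d(1+o(1))$ and $\zeta=o(d)$. Here $\zeta\ne0$, because $w$ is not in the span of $k$ and $h$.

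We have $\lambda\le1.1$ and $X_h\in\{-1,0,1\}$. Property (A) is clear if $X_k=0$. Otherwise $|X_k|\ge2$, so both quantities have the sign of $X_k$, and

$$|X_k+\lambda X_h|\ge0.45|X_k|\ge0.3|Y| .$$

The indicator of $H$ is $\frac12(1-4h_1h_2x_1x_2)$. Since $u\perp h$, we have $E[X_u^2;H]=\frac12+u_1^2$, which gives (B).

*Case 3: (ii) holds.* Decompose $\delta-h$ along $k+h$ and a unit vector $u$ orthogonal to $k+h$. Rescaling gives (24) with $\lambda=1$. Again $\zeta\neq0$, and $u\cdot k=-u\cdot h=O(1)$.

Let $J$ be the set of indices of nonintegral entries of $h$. As $|J|$ is even, $X_h$ is an integer, and (A) holds. Reversing $x_i$ changes the parity of $X_h$ exactly when $i\in J$. So the indicator of $H$ is $\frac12(1\pm\prod_{i\in J}x_i)$. Since $|J|\ge4$, this product is orthogonal to $X_u^2$, and (B) follows.

We now finish Cases 2 and 3 together. By (B) and Hölder's inequality,

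$$E[|X_u|;H]\ge\frac{E[X_u^2;H]^{3/2}}{(EX_u^4)^{1/2}}\ge\frac1{\sqrt{24}}>\frac15 .$$

Fix $r>0$. Using the first inequality of (8) on $H$ and the second off $H$, we get

$$E\beta(X_h+rX_u)\ge\frac14+\frac r5-\frac{r^2}2 .$$

By (24) and (A), $\phi=\operatorname{Sgn}X_u$ where $Y=0$. Since $\zeta<r\lambda/4$, we also have $\phi=\operatorname{Sgn}Y$ where $r|X_u|<|Y|$. Lemma 2 therefore applies to $\phi$ itself, with $y=k+h$. For $z=k+h+ru$, it combines with (9) to give

$$E[\phi X_z]\ge c|z|+\frac c\sigma\Big[\frac r5-\frac{r^2}2-C_1r^4+o(1)\Big].$$

A sufficiently small fixed $r$ gives (22). ∎

Enlarging the tie-breaking part is also useful when some weights are large.

**THEOREM 2.** *Every threshold function satisfies $W(\phi)\ge9/16$.*

**PROOF.** We may assume that $\phi=\operatorname{Sgn}X_u$, with $|u|=1$ and $u_1\ge u_2\ge\dots\ge0$. If $u_1+u_2\le1$, use (2) and Lemma 3(a).

Otherwise, in the notation of Lemma 3(b), $\phi=\operatorname{Sgn}X_{k+d'v}$ with $d'=2d/(u_1+u_2)\le\sqrt2$. We have $d'>0$, since $X_k$ vanishes at some vertices. Put $z=k+\sqrt2\,v$. Then $|z|=2$, and Lemma 1 gives $E[\phi X_z]\ge1+\frac12$. Now apply (5). ∎

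Let $\hat f(S)=E[f\prod_{i\in S}x_i]$ denote the Walsh coefficients of a real function $f$, and put $\operatorname{Stab}_\rho(f)=\sum_S\rho^{|S|}\hat f(S)^2$. For $0<\rho<1$ this is the noise stability $E[f(x)f(x')]$, where $x'$ is obtained by reversing each $x_i$ independently with probability $(1-\rho)/2$. For majorities of many variables it tends to $\frac2\pi\arcsin\rho$.

**THEOREM 3.** *For each $\rho_0\in(0,1)$ there is $\tau(\rho_0)>0$ such that every threshold function with all influences at most $\tau(\rho_0)$ satisfies*

$$\operatorname{Stab}_\rho(\phi)>\frac2\pi\arcsin\rho,\qquad0<\rho\le\rho_0 .$$

**PROOF.** Take a sequence of counterexamples $(\phi,\rho)$ whose largest influence tends to 0, and let $\rho\to\rho_*$. Since $\operatorname{Stab}_\rho(\phi)\ge(E\phi)^2$, Lemma 6 applies. Let $w_0\to\theta$. The bivariate central limit theorem gives

$$\lim\operatorname{Stab}_\rho(\phi)=1-c^2\int_{\rho_*}^1\frac{e^{-\theta^2/(1+r)}}{\sqrt{1-r^2}}\,dr .$$

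This exceeds $c^2\arcsin\rho_*$ unless $\theta=0$. Hence $E\phi\to0$. Passing to the self-dual form raises each even degree by one, and so does not increase $\operatorname{Stab}_\rho$. We may therefore assume that $\phi$ is self-dual.

Let $v=(\hat\phi_i)_{i\ge1}/\sqrt W$, and put $V=X_v$ and $\epsilon=\epsilon(v)$. Then $\epsilon\to0$, and Theorem 1 gives an absolute $a'>0$ with

$$E[\phi V]=\sqrt W\ge c+a'\epsilon^2. \tag{25}$$

Put $\alpha=\rho/\sqrt{1-\rho^2}$ and

$$\Psi(s)=c\int_0^{\alpha s}e^{-y^2/2}dy=\frac2\pi\int_0^\infty\frac{\sin\rho ts}{t}\,e^{-(1-\rho^2)t^2/2}\,dt .$$

Let $g(x)$ be the last integral at $s=V$, truncated at $T=\epsilon^{-1/4}$. Then $E|g-\Psi(V)|=o(\rho\epsilon^2)$. Completing the square in each Walsh coefficient gives

$$\operatorname{Stab}_\rho(\phi)\ge2E[\phi g]-\operatorname{Stab}_{1/\rho}(g). \tag{26}$$

We estimate the two terms on the right.

Let $\Xi(s)=|\Psi(s)|-c\alpha|s|$. Since $\Xi\le0$, we have pointwise

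$$\phi\Psi(V)\ge c\alpha\,\phi V+\Xi(V).$$

The function $\Xi''(s)=-c\alpha^3|s|e^{-\alpha^2s^2/2}$ has the form $\int_0^\infty q(t)\cos st\,dt$. Two integrations by parts and scaling in $\alpha$ show that $q(t)=O(\rho/(1+t^2))$. For a standard normal variable $G$,

$$E\Xi(V)-E\Xi(G)=\int_0^\infty\frac{e^{-t^2/2}-\psi_v(t)}{t^2}\,q(t)\,dt=\frac{\epsilon^2}{12}\int_0^\infty t^2e^{-t^2/2}q(t)\,dt+o(\rho\epsilon^2).$$

Here we used (10) and (12); the range $t\ge1/\epsilon$ contributes only $O(\rho\epsilon^3)$. The last integral is found by differentiating

$$\int_0^\infty e^{-\lambda t^2/2}q(t)\,dt=E\Xi''(\sqrt\lambda\,G)=-\frac{c^2\alpha^3\sqrt\lambda}{1+\alpha^2\lambda}$$

at $\lambda=1$. It equals $D=c^2\alpha\rho^2(1-2\rho^2)$. Since $E|\Psi(G)|=c^2\arcsin\rho$, we conclude that

$$E[\phi g]\ge c^2\arcsin\rho+c\alpha\,(E[\phi V]-c)+\frac{D\epsilon^2}{12}+o(\rho\epsilon^2). \tag{27}$$

For the second term, the Walsh expansion of $\sin\rho tV$ gives

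$$\operatorname{Stab}_{1/\rho}(g)=\frac4{\pi^2}\int_0^T\!\!\int_0^Te^{-(1-\rho^2)(s^2+t^2)/2}\,\frac{\Pi_+-\Pi_-}{2st}\,ds\,dt,$$

where

$$\Pi_\pm=\prod_i\big(\cos\rho sv_i\,\cos\rho tv_i\pm\rho^{-1}\sin\rho sv_i\,\sin\rho tv_i\big).$$

Write $\Pi_\pm=e^{A\pm B}$. Uniformly on $[0,T]^2$,

$$A=-\frac{\rho^2(s^2+t^2)}2-(1+o(1))\,\epsilon^2\Big[\frac{\rho^4(s^4+t^4)}{12}+\frac{\rho^2s^2t^2}2\Big],$$

$$B=\rho st+(1+o(1))\,\epsilon^2\,\frac{\rho^3st(s^2+t^2)}3 .$$

The corrections are $O(\epsilon)$, so we may expand $e^A\sinh B$ to first order. Let $\langle F\rangle$ denote $\frac4{\pi^2}\int_0^\infty\!\int_0^\infty Fe^{-(s^2+t^2)/2}\,ds\,dt$. We have

$$\Big\langle e^{-(\lambda-1)s^2/2}\,\frac{\sinh\rho st}{st}\Big\rangle=c^2\arcsin\frac\rho{\sqrt\lambda}.$$

Put $L=c^2(1-\rho^2)^{-3/2}$. Differentiation in $\rho$ and $\lambda$ gives

$$\langle s^2\cosh\rho st\rangle=L,\qquad\langle st\sinh\rho st\rangle=\rho L,\qquad\Big\langle s^4\,\frac{\sinh\rho st}{st}\Big\rangle=\rho(3-2\rho^2)L .$$

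The coefficient of $\epsilon^2$ in $\operatorname{Stab}_{1/\rho}(g)$ is therefore

$$L\Big[\frac{2\rho^3}3-\frac{\rho^5(3-2\rho^2)}6-\frac{\rho^3}2\Big]=\frac D6 .$$

Since $\rho\le\rho_0$, the integrands have uniformly Gaussian decay, and

$$\operatorname{Stab}_{1/\rho}(g)=c^2\arcsin\rho+\frac{D\epsilon^2}6+o(\rho\epsilon^2). \tag{28}$$

When (27) and (28) are inserted in (26), the terms in $D$ cancel. By (25),

$$\operatorname{Stab}_\rho(\phi)\ge c^2\arcsin\rho+(2ca'-o(1))\,\rho\epsilon^2 .$$

This contradicts the choice of the sequence. ∎

## CONCLUSION

One family of examples shows the limits of Theorem 1. Let $n$ be even, and put $p_n=2^{-n}\binom n{n/2}$. Fix a self-dual Boolean function $\vartheta$ of further variables $y$. Let $\phi_n=\operatorname{Sgn}(x_1+\dots+x_n)$ when the sum is nonzero, and $\phi_n=\vartheta(y)$ otherwise. The coefficient of each $x_i$ is $p_n$, and that of $y_j$ is $p_n\hat\vartheta_j$. Since $p_n^2=\frac2{\pi n}\big(1-\frac1{2n}+O(n^{-2})\big)$,

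$$\lim_{n\to\infty}\frac{W(\phi_n)-2/\pi}{Q(\phi_n)}=\frac\pi2\Big(W(\vartheta)-\frac12\Big). \tag{29}$$

If $\vartheta=y_1y_2y_3$, then $\phi_n$ is degenerate in the sense of [1], and the limit is $-\pi/4$. Thus (3) fails for weakly separable functions, however small the influences.

If $\vartheta$ is a threshold function, so is $\phi_n$. Hence the order $Q$ in (18) cannot be improved. Taking $\vartheta$ to be a large majority shows that $a\le1-\pi/4$.

Our proof does not compute $\tau$ or $a$. By (29), the best value of $a$ bears on the unresolved part of the conjecture. If (18) holds for every $a<1-\pi/4$, with $\tau$ depending on $a$, then (3) holds for all threshold functions.
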